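\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cC}{\mathcal C}\newcommand{\cU}{\mathcal U}\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}\newcommand{\F}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\SC}{SC}\DeclareMathOperator{\LS}{Ldim}\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Stab}{Stab}\DeclareMathOperator{\wt}{wt}

\title{Inapproximability of Representation Dimension\\ and Hardness of Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
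A concept class given as a binary matrix with $n$ entries can be PAC learned under pure differential privacy, in polynomial time, from $O(\log n)$ examples. The optimal number of examples, which is characterized by the Representation Dimension, can be far smaller. We show that efficient learners cannot approach it. Unless NP has randomized quasi-polynomial time algorithms, every quasi-polynomial time private learner, proper or not, needs $\log^{\Omega(1)}n$ examples on some classes where $O(\log\log n)$ suffice, and $\Omega(\log n)$ examples on some classes where $\log^{1-\Omega(1)}n$ suffice. The dimension itself is hard to approximate within $\log^{\Omega(1)}n$. An exponential gap is the largest possible. Under approximate privacy, in contrast, we give a polynomial time learner whose sample complexity is polynomial in Littlestone's Dimension and the dual VC Dimension.
\end{abstract}

\section{Introduction}

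Learning theory attaches a dimension to each model of learning, and promises that classes of small dimension can be learned from little data. This promise is information-theoretic. It does not say that a fast algorithm can find the structure that makes the dimension small.

Manurangsi and Rubinstein~\cite{MR17} studied this issue in the \emph{explicit} setting, where the class $\cC$ over the universe $\cU$ is given as a matrix with $n=|\cC|\cdot|\cU|$ entries. They proved that the VC Dimension and Littlestone's Dimension are hard to approximate, and suggested that simple structure may be out of reach of efficient algorithms. They also cautioned that hardness of a dimension need not make any learning task hard. For ordinary PAC learning it does not, since a consistent concept can be found by scanning the matrix.

We show that their suggestion is correct for PAC learning under pure differential privacy. Let $\SC(\cC)$ be the number of examples needed by a computationally unbounded private learner (see Section~\ref{sec:prelim}). Up to constants, this is the \emph{Representation Dimension} of $\cC$~\cite{BNS19}. The exponential mechanism learns every explicit class in polynomial time from $O(\log|\cC|)$ examples~\cite{MT07,KLNRS11}. Our main result says that efficient learners can do little better, even when $\SC(\cC)$ is tiny and arbitrary hypotheses are allowed.

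\begin{theorem}[Hardness of Private Learning]\label{thm:learn}
There are constants $c,\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\polylog N})$, no algorithm running in time $n^{\polylog n}$ does either of the following for all large $n$.
\begin{enumerate}
\item[(a)] Privately learn, from $\log^{\gamma}n$ examples, every class with $\SC(\cC)\le c\log\log n$.
\item[(b)] Privately learn, from $\gamma\log n$ examples, every class with $\SC(\cC)\le\log^{1-\gamma}n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Hardness of Approximating Representation Dimension]\label{thm:dim}
Under the same assumption, no algorithm running in time $n^{\polylog n}$ distinguishes $\SC(\cC)\le c\log\log n$ from $\SC(\cC)\ge\log^\gamma n$.
\end{theorem}

The gap cannot be more than exponential: known techniques give a polynomial time private learner that uses $O(e^{\SC(\cC)})$ examples (Appendix~\ref{app}). Approximate privacy behaves differently. There, small Littlestone's Dimension can be exploited without computing it, provided the dual VC Dimension is also small.

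\begin{theorem}[Efficient Learning with Approximate Privacy]\label{thm:apx}
Given $\delta\in(0,1/2)$, a class $\cC$, and a bound $D$ on its Littlestone's Dimension and its dual VC Dimension, one can learn $\cC$ with $(1,\delta)$-differential privacy from $\poly(D,\log(1/\delta))$ examples in time $\poly(n,\log(1/\delta))$. The exponent of the running time does not depend on $D$.
\end{theorem}

\subsection{Discussion}

The VC Dimension, Littlestone's Dimension and the Representation Dimension are all $O(\log n)$. The first two can be computed exactly in time $n^{O(\log n)}$. Theorem~\ref{thm:dim} shows that the third cannot even be approximated in that time. Under the randomized Exponential Time Hypothesis, our proof rules out time $\exp(\exp(\log^\gamma n))$.

The proof uses only one consequence of privacy: a learner with $s$ examples yields a data-independent prior that puts mass $\Omega(e^{-s})$ on accurate hypotheses, whatever the target concept and the distribution. Thus the inaccessible structure is a good \emph{prior}, the same object that Occam and PAC-Bayes bounds take as input.

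The classes behind Theorem~\ref{thm:learn}(a) meet the conditions of Theorem~\ref{thm:apx} with $D=O(\log\log n)$. On them, allowing $\delta=1/\log n$ lowers the sample complexity of efficient learners from $\log^{\Omega(1)}n$ to $\poly(\log\log n)$. Unbounded learners achieve such a bound already with $\delta=0$, so this saving is computational.

\subsection{Techniques}

The reduction starts from Label Cover. A satisfying assignment provides a good prior, and without one no good prior exists. Since a prior can be tested efficiently, an efficient learner would decide satisfiability.

\paragraph{A PCP of singly exponential size.}
We need a test with $m$ queries whose honest answers are described by $O(\log m)$ bits, while dishonest answers have bias $2^{-2m}$. Chan~\cite{Cha16} obtained this for constant $m$. We need $m=\log^{\Omega(1)}n$, and a long code over an instance with soundness $2^{-m}$ is doubly exponentially long. We instead take the XOR of $\poly(m)$ long codes, each over an alphabet of size $\poly(m)$. The main technical step is to prove that the bias then falls exponentially. We do so by a degree-lowering argument for Gowers norms.

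\paragraph{From a test to a concept class.}
The test specifies $m$ labels, but a concept must label the whole universe, and the prior must also account for which $m$ points were queried. We rename the queries by random tags and keep only those outcomes whose tags form an affine cube. A cube has an $O(\log m)$-bit linear hash, and a subsampling argument shows that the tags do not harm soundness.

\subsection{Related Work}

Manurangsi~\cite{Man23} strengthened the results of~\cite{MR17}, ruling out $o(\log n)$-approximation under Gap-ETH. Those reductions hide a large shattered set, whereas ours hides a witness that the dimension is small. For implicitly given classes, private learning can be hard under cryptographic assumptions~\cite{BZ16}, and tradeoffs between time and non-private sample complexity follow from NP-hardness~\cite{BKST25}.

Feldman and Xiao~\cite{FX15} showed that $\SC(\cC)$ is, up to constants, the public-coin one-way communication complexity of the matrix, so Theorem~\ref{thm:dim} applies to that quantity too. Deterministic communication complexity is NP-hard to compute~\cite{HIL25,GHM25}. Gavinsky~\cite{Gav26} recently converted partial communication problems into total ones by a different, certificate-based method.

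Our test combines H\aa stad's noise and decoding~\cite{Has01}, the hypergraph test of Samorodnitsky and Trevisan~\cite{ST09}, and Chan's direct sum~\cite{Cha16}. Its completeness is of the covering type used by Feige and Kilian~\cite{FK98}. The analysis extends the argument relating Gowers norms to influences in~\cite{ST09}, and applies it to a dual function, as in~\cite{PP24}. The subsampling step is related to~\cite{RV07,BHHS11,CG16}.

Without a bound on running time, $\poly(\LS(\cC),\log(1/\delta))$ examples suffice under approximate privacy~\cite{GGKM21}; the dependence on the dimension is now nearly linear~\cite{MY26}. Theorem~\ref{thm:apx} follows the list-and-select scheme of~\cite{GGKM21} and uses majorities of good sets from stability theory~\cite{MS14,MM22}. Its contribution is the running time.

\section{Preliminaries}\label{sec:prelim}

We identify concepts with their indicator functions. Logarithms are base $2$. Littlestone's Dimension $\LS(\cC)$ is the largest depth of a complete binary tree, labeled by elements of $\cU$, in which every root-to-leaf path agrees with some concept. The dual VC Dimension is the VC Dimension of the transposed matrix.

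\begin{definition}[Private Learning]
A \emph{task} is a concept $C\in\cC$ together with a distribution $\cD$ on $\cU$. A hypothesis $h:\cU\to\{0,1\}$ \emph{solves} it if $\Pr_{x\sim\cD}[h(x)\ne C(x)]\le1/4$. An algorithm \emph{learns} $\cC$ from $s$ examples if, for every task, its output on $s$ independent labeled examples solves the task with probability at least $3/4$.

An algorithm $A$ is $(1,\delta)$-private if $\Pr[A(S)\in\mathcal E]\le e\Pr[A(S')\in\mathcal E]+\delta$ for every event $\mathcal E$ and all $S,S'$ that differ in one example. \emph{Private} means $(1,0)$-private. We write $\SC(\cC)$ for the least $s\ge1$ such that a private algorithm learns $\cC$ from $s$ examples.
\end{definition}

\begin{definition}[Representation]
A \emph{$k$-bit representation} of $\cC$ is a random family $\cH$ of at most $2^k$ hypotheses, with a choice of $h_C\in\cH$ for each $C\in\cC$, such that $\Pr[h_C(x)\ne C(x)]\le1/100$ for all $C$ and $x$.
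\end{definition}

\begin{fact}[\cite{BNS19,FX15}]\label{fact:rep}
If $\cC$ has a $k$-bit representation, then $\SC(\cC)=O(k+1)$. Also, $\LS(\cC)=O(\SC(\cC))$.
\end{fact}

For the first claim, $h_C$ has error at most $1/10$ with probability at least $9/10$, so it suffices to run the exponential mechanism on $\cH$.

For a distribution $\mu$ over tasks, let $\val_\mu(h)$ be the probability that $h$ solves a task drawn from $\mu$. Call $\mu$ \emph{$p$-hard} if $\val_\mu(h)\le e^{-p}$ for every $h$.

\subsection{Label Cover and PCP}

A Label Cover instance $\cL=(A,B,E,\Sigma,\{\pi_e\})$ is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling $\phi$ satisfies $e=(a,b)$ if $\pi_e(\phi(a))=\phi(b)$. In the game $\cL^{\otimes t}$, we draw $t$ independent uniform edges. One prover sees and labels their $A$-endpoints, and the other sees and labels their $B$-endpoints. The value is the largest probability of satisfying all $t$ edges.

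\begin{theorem}[\cite{ALMSS98,Raz98}]\label{thm:pcp}
For every $\eta\in(0,1/2)$, a 3SAT formula of size $N$ can be converted in time $N^{O(\log(1/\eta))}$ into an instance $\cL$ with $|\Sigma|=\poly(1/\eta)$. If the formula is satisfiable, so is $\cL$. Otherwise $\val(\cL^{\otimes t})\le\eta^t$ for every $t\ge1$.
\end{theorem}

Here $\cL$ is the $O(\log(1/\eta))$-fold repetition of a game with constant gap, so Raz's theorem covers all $t$.

\subsection{Useful Lemmata}

\begin{lemma}[cf.~\cite{BNS19}]\label{lem:prior}
Suppose a $(1,\delta)$-private algorithm learns $\cC$ from $s$ examples, where $\delta\le e^{-s}/(4s)$. Let $h$ be its output on any fixed input. Then $h$ solves each task with probability at least $e^{-s}/2$. Consequently, for every $\mu$ and every $p\ge s+2$,
\[\Pr[\val_\mu(h)>e^{-p}]\ge e^{-s}/4.\]
In particular, $\SC(\cC)>p-2$ whenever $\cC$ has a $p$-hard distribution.
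\end{lemma}
\begin{proof}
Changing all $s$ examples gives $3/4\le e^s\Pr[h\text{ solves the task}]+se^s\delta$, which is the first claim. Hence $\E\val_\mu(h)\ge e^{-s}/2$. So $\val_\mu(h)\ge e^{-s}/4>e^{-p}$ with probability at least $e^{-s}/4$.
\end{proof}

Let $\Omega=\F^r$ and $m=2^r$. A \emph{cube} in a finite $\F$-vector space $X$ is an affine map $z:\Omega\to X$, written $z_\omega=z_0+\omega\cdot g$ with $g\in X^r$. For $F:X\to\mathbb R$, put $\Delta_gF(x)=F(x)F(x+g)$. The Gowers norm is given by
\[\|F\|_{U^r}^m=\E_z\prod_{\omega}F(z_\omega)=\E_{g_1,\dots,g_{r-1}}\Big(\E_x\Delta_{g_1}\cdots\Delta_{g_{r-1}}F(x)\Big)^2.\]

\begin{lemma}[Gowers--Cauchy--Schwarz~\cite{Gow01}]\label{lem:gcs}
If $F_\omega:X\to[-1,1]$ for all $\omega\in\Omega$, then $|\E_z\prod_\omega F_\omega(z_\omega)|\le\min_\omega\|F_\omega\|_{U^r}$.
\end{lemma}

\begin{lemma}[Symmetrization and Contraction~\cite{LT91}]\label{lem:sym}
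Let $Z,V$ be finite sets, and let $\lambda:Z\to V$ and $\xi:Z\to\{\pm1\}$ be independent uniformly random functions. For every bounded family of functions $R:Z\times V\to\mathbb R$,
\[\E_\lambda\sup_R\E_y|R(y,\lambda(y))|\le\sup_R\E_{y,u}|R(y,u)|+2\E_{\lambda,\xi}\sup_R\E_y\xi(y)R(y,\lambda(y)).\]
\end{lemma}

\section{Inapproximability of Representation Dimension}

Both hardness theorems follow from the next reduction, as we show in Section~\ref{sec:learn}.

\begin{theorem}\label{thm:red}
For every $r\ge4$ and $m=2^r$, there is a randomized reduction from 3SAT formulas of size $N$ to a universe $\cU$, a class $\cC$, and an explicit distribution $\mu$ over tasks. The distribution of each task is uniform on a list of $m$ points. The following hold with probability at least $0.99$.
\begin{itemize}
\item (Size) The reduction runs in time $N^{\poly(m)}$. We have $|\cU|\ge2^m$, and every concept has at most $m$ elements.
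\item (Completeness) If the formula is satisfiable, then $\cC$ has a $9(r+1)$-bit representation.
\item (Soundness) Otherwise, for every hypothesis $h$ and every pattern in $\{0,1\}^m$, the errors of $h$ on the points of a task drawn from $\mu$ form that pattern with probability at most $2^{1-m}$.
\end{itemize}
\end{theorem}

By Hoeffding's inequality, soundness gives $\val_\mu(h)\le2e^{-m/8}\le e^{-m/16}$. Thus $\SC(\cC)=O(r)$ for satisfiable formulas. For unsatisfiable ones, $\mu$ is $(m/16)$-hard and $\SC(\cC)>m/16-2$.

\subsection{A Candidate Reduction (and What It Lacks)}

Set
\[T=m^6,\qquad Q=100mT,\qquad \eta=\frac1{4QT^2},\qquad \varepsilon=2^{-2m},\]
and let $\cL$ be the instance from Theorem~\ref{thm:pcp}. We use two spaces, each made of $T$ \emph{blocks}:
\[X=(\F^{\Sigma})^T,\qquad Y=(\F^{\Sigma\times[Q]})^T.\]
For $e\in E^T$, define the linear map $\pi_e^*:X\to Y$ by $(\pi_e^*x)_t(\ell,i)=x_t(\pi_{e_t}(\ell))$. For $\theta\in\F^T$, let $\bar\theta\in X$ be constantly $\theta_t$ on block $t$. A \emph{noise vector} $\nu\in Y$ is drawn as follows. Independently for each $(t,\ell)$, choose one uniform $i\in[Q]$ and put a uniform bit at $(t,\ell,i)$. All other entries are zero.

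We call the elements of $\Omega$ \emph{positions}. The test in Figure~\ref{fig:test} gives each position a view and a secret bit.

\begin{figure}[ht]
\begin{framed}
Independently for every $j\in\Omega$, run the following \emph{$j$-th round}.
\begin{itemize}
\item Draw uniform $e\in E^T$, with endpoints $a\in A^T$ and $b\in B^T$. Draw uniform $x\in X$, $y\in Y^r$ and $\theta\in\F^T$, and independent noise vectors $\nu_\omega$.
\item Send $(b,\ x+\bar\theta)$ to position $j$, and set $\sigma_j=\sum_t\theta_t\in\F$.
\item Send $(a,\ \pi_e^*x+(\omega-j)\cdot y+\nu_\omega)$ to each position $\omega\ne j$.
\end{itemize}
The \emph{view} $v_\omega$ is the tuple of $m$ messages sent to $\omega$. Its \emph{secret} is $\sigma_\omega$.
\end{framed}
\caption{The test.}\label{fig:test}
\end{figure}

Let $V$ be the set of well-formed views, and let $P(v,\sigma)$ be the probability of $(v,\sigma)\in V^\Omega\times\F^\Omega$.

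A natural reduction would create the concept $\{(\omega,v_\omega):\sigma_\omega=1\}$ for each outcome. This lacks completeness. Fix all randomness except the noise, with all secrets equal to $1$. The views can still be varied independently, so the VC Dimension is at least $m$ even if $\cL$ is satisfiable.

\subsection{The Final Reduction}

We remove this freedom by renaming the views, as in Figure~\ref{fig:red}. Let $Z$ be the smallest $\F$-vector space for which
\begin{equation}\label{eq:kappa}
\kappa:=\left(\frac{m}{|Z|}\right)^{1/m}\le\frac{\varepsilon}{2m|V|^m}.
\end{equation}

\begin{figure}[ht]
\begin{framed}
\begin{itemize}
\item The universe is $\cU=\Omega\times Z$.
\item Choose independent uniformly random functions $\lambda_\omega:Z\to V$. For a cube $z$ in $Z$, write $\lambda(z)=(\lambda_\omega(z_\omega))_{\omega\in\Omega}$.
\item For every cube $z$ and every $\sigma$ with $P(\lambda(z),\sigma)>0$, create the concept
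\[C_{z,\sigma}=\{(\omega,z_\omega):\sigma_\omega=1\}.\]
Pair it with the uniform distribution on $\{(\omega,z_\omega):\omega\in\Omega\}$ to form a task.
\item Give this task weight $|V|^mP(\lambda(z),\sigma)/|Z|^{r+1}$. Let $\Gamma$ be the total weight, and obtain $\mu$ by dividing by $\Gamma$. (If $\Gamma=0$, the reduction fails.)
\end{itemize}
\end{framed}
\caption{Reduction from Label Cover to Representation Dimension.}\label{fig:red}
\end{figure}

\textbf{Output Size.} The test makes $\poly(m)\log N$ bits' worth of random choices, so $P$ can be tabulated in time $N^{\poly(m)}$. Likewise $\log|V|\le\poly(m)\log N$, and $m\le\log|Z|\le O(m^2\log|V|)$. There are $2^m|Z|^{r+1}\le N^{\poly(m)}$ pairs $(z,\sigma)$.

\textbf{Completeness.} Let $\phi$ satisfy $\cL$. For $i\in[Q]$, define $\Phi_i:V\to\F$ by summing one bit from every block of every message. In a message $(b,\cdot)$ take the bits at $(t,\phi(b_t))$, and in a message $(a,\cdot)$ take those at $(t,\phi(a_t),i)$.

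Fix any outcome of the test. Apart from noise, round $j$ contributes to $\Phi_i(v_\omega)$ the value
\[\sum_tx_t(\phi(b_t))+\sum_t\big((\omega-j)\cdot y\big)_t(\phi(a_t),i)+\one[\omega=j]\,\sigma_j.\]
The first two terms are affine in $\omega$. For a fixed $\omega$, the noise affects at most $mT$ values of $i$. So there are affine maps $q_i:\Omega\to\F$, depending on the outcome, such that
\begin{equation}\label{eq:comp}
\Pr_i[\Phi_i(v_\omega)+q_i(\omega)\ne\sigma_\omega]\le mT/Q=1/100\qquad\text{for every }\omega.
\end{equation}
Now draw a uniform $i\in[Q]$ and a uniform linear map $\psi:Z\to\F^8$. For all affine $p:\Omega\to\F^8$ and $q:\Omega\to\F$, put in $\cH$ the hypothesis
\[h_{p,q}(\omega,u)=\one\big[\psi(u)=p(\omega)\ \text{ and }\ \Phi_i(\lambda_\omega(u))+q(\omega)=1\big].\]
Then $|\cH|\le2^{9(r+1)}$. For $C_{z,\sigma}$, fix an outcome that produces $(\lambda(z),\sigma)$, and choose $p=\psi\circ z$ and $q=q_i$. At $(\omega,z_\omega)$ this hypothesis errs with probability at most $1/100$, by~\eqref{eq:comp}. At any other point $(\omega,u)$ it errs only if $\psi(u)=\psi(z_\omega)$, which has probability $2^{-8}$.

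\subsection{Soundness}

Assume from now on that $\val(\cL^{\otimes t})\le\eta^t$ for all $t$. For $W\subseteq\Omega$, write $\sigma_W=\sum_{\omega\in W}\sigma_\omega$. The core of the analysis is the following bound on the test.

\begin{lemma}\label{lem:bias}
For every nonempty $W\subseteq\Omega$ and all $f_\omega:V\to[-1,1]$, we have $\big|\E_P(-1)^{\sigma_W}\prod_{\omega}f_\omega(v_\omega)\big|\le\varepsilon$.
\end{lemma}

We proceed in three steps.
\begin{enumerate}
\item We bound the bias by the Gowers norm of a function $G_b$. Its derivatives have low degree along every choice of one label per block.
\item We show that this forces the Gowers norm to be exponentially small, proving Lemma~\ref{lem:bias}.
\item We transfer the bound from views to tags.
\end{enumerate}

\subsubsection{Part I: Derivatives Have Low Degree Along Every Labeling}

Pick $j\in W$ and fix the randomness of all other rounds, which fixes all other secrets. After translating $\Omega$ we may assume $j=0$. The given functions become $f_{0,b}:X\to[-1,1]$ and, for $\omega\ne0$, $f_{\omega,a}:Y\to[-1,1]$. Define
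\begin{gather*}
F_{\omega,a}(u)=\E_\nu f_{\omega,a}(u+\nu),\qquad
D_b(x)=\E_{e\mid b}\ \E_{y\in Y^r}\prod_{\omega\ne0}F_{\omega,a}(\pi_e^*x+\omega\cdot y),\\
G_b(x)=\E_\theta(-1)^{\sum_t\theta_t}D_b(x+\bar\theta).
\end{gather*}
All these functions take values in $[-1,1]$. The bias to be bounded is $\E_b\langle f_{0,b},G_b\rangle$.

Index the characters of $X$ by $\alpha=(\alpha_1,\dots,\alpha_T)$ with $\alpha_t\subseteq\Sigma$. Then $G_b$ is the orthogonal projection of $D_b$ onto the characters for which every $|\alpha_t|$ is odd. Replacing $y$ by $y+\pi_e^*g$, for uniform $g\in X^r$, gives
\[\|G_b\|_2^2=\langle G_b,D_b\rangle=\E_{e\mid b}\E_y\E_{x,g}G_b(x)\prod_{\omega\ne0}F_{\omega,a}\big(\pi_e^*(x+\omega\cdot g)+\omega\cdot y\big)\le\|G_b\|_{U^r},\]
by Lemma~\ref{lem:gcs}. By Jensen's inequality,
\begin{equation}\label{eq:bias}
\big|\E_b\langle f_{0,b},G_b\rangle\big|\le\E_b\|G_b\|_2\le\big(\E_b\|G_b\|_{U^r}^m\big)^{1/(2m)}.
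\end{equation}

Let $\rho=2^{1/m^2}$. For $\ell\in\Sigma^T$, define
\[\deg_\ell(\alpha)=|\{t:\ell_t\in\alpha_t\}|,\qquad\|F\|_\ell^2=\sum_\alpha\widehat F(\alpha)^2\rho^{\deg_\ell(\alpha)}.\]

\begin{lemma}\label{lem:deg}
For all $0\le i\le r$ and $g_1,\dots,g_i\in X$, we have $\E_b\max_\ell\|\Delta_{g_1}\cdots\Delta_{g_i}G_b\|_\ell^2\le3$.
\end{lemma}
\begin{proof}
Let $\ell=\ell(b)$ attain the maximum. The derivative is a product of $2^i$ shifts of $G_b$. Expand each shift with its own independent $(e,y,\theta)$. This writes the derivative as an average of functions $\pm H$, where $H$ is a product of $p=2^i(m-1)\le m^2$ factors of the form
\begin{equation}\label{eq:factor}
x\mapsto F_{\omega,a}(\pi_e^*x+u).
\end{equation}
For any one factor, $e$ is uniform in $E^T$ once we average over $b$. Also $u$ is uniform in $Y$ given $e$, because it contains the summand $\omega\cdot y$ with $\omega\ne0$. By convexity it suffices to show $\E\|H\|_\ell^2\le3$.

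For a function $F$ on $X$ and a point $x$, define $F_x:\F^T\to\mathbb R$ by $F_x(w)=F(x+\sum_tw_t\one_{(t,\ell_t)})$. By Parseval, $\E_x\widehat{F_x}(S)^2$ is the sum of $\widehat F(\alpha)^2$ over those $\alpha$ with $\{t:\ell_t\in\alpha_t\}=S$. Hence
\[\|H\|_\ell^2=\E_x\sum_{S\subseteq[T]}\widehat{H_x}(S)^2\rho^{|S|}.\]
For $\varphi:\F^T\to\mathbb R$, let $\mathcal N(\varphi)=\sum_S2^{|S|}|\widehat\varphi(S)|$. This norm is submultiplicative, since $|S\triangle S'|\le|S|+|S'|$. Let $H^1,\dots,H^p$ be the factors of $H$. Using $\sum_S\widehat{H_x}(S)^2\le1$, $\rho\le2^{1/p}$, H\"older's inequality and AM--GM, we get
\[\sum_S\widehat{H_x}(S)^2\rho^{|S|}\le\Big(\sum_S\widehat{H_x}(S)^22^{|S|}\Big)^{1/p}\le\mathcal N(H_x)^{1/p}\le\frac1p\sum_{k=1}^p\mathcal N(H^k_x).\]
So it is enough to prove $\E\mathcal N(\varphi)\le3$ when $\varphi=H_x^k$ comes from a single factor~\eqref{eq:factor}.

Fix $S$. For a character $\beta$ of $Y$, let $L_t(\beta)\subseteq\Sigma$ be the set of labels that occur in $\beta_t$. By Parseval over the uniform shift $u$, the mean of $\widehat\varphi(S)^2$ is a sum of terms $\widehat{F_{\omega,a}}(\beta)^2$. In each term and for each $t\in S$, the set $\beta_t$ has odd intersection with $\pi_{e_t}^{-1}(\ell_t)\times[Q]$, so $\ell_t\in\pi_{e_t}(L_t(\beta))$. The noise multiplies the coefficient at $\beta$ by a number between $0$ and $\prod_t(1-1/Q)^{|L_t(\beta)|}$. Since $(1-1/Q)^{2d}\le Q/d$ for $d\ge1$,
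\[\E\widehat\varphi(S)^2\le Q^{|S|}\E_e\sum_\beta\widehat{f_{\omega,a}}(\beta)^2\prod_{t\in S}\frac{\one[\ell_t\in\pi_{e_t}(L_t(\beta))]}{|L_t(\beta)|},\]
where $0/0=0$.

Consider the following strategy. The $B$-prover answers $\ell(b)$. The $A$-prover picks $\beta$ with probability $\widehat{f_{\omega,a}}(\beta)^2$, giving up with the remaining probability, and answers an independent uniform label from each nonempty $L_t(\beta)$. The expectation on the right is at most the probability that they satisfy $e_t$ for all $t\in S$. Fixing the edges outside $S$ shows that this is at most $\eta^{|S|}$. Therefore $\E|\widehat\varphi(S)|\le(Q\eta)^{|S|/2}=(2T)^{-|S|}$, and $\E\mathcal N(\varphi)\le(1+1/T)^T\le3$.
\end{proof}

\subsubsection{Part II: Low Degree Implies Small Gowers Norm}

Let $\wt(\alpha)$ be the number of nonempty blocks of $\alpha$, and put $\Stab(F)=\sum_\alpha\widehat F(\alpha)^2\rho^{-\wt(\alpha)}$. The next lemma removes one derivative at the price of a square root, and leaves $\rho$ unchanged.

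\begin{lemma}\label{lem:lower}
For every $F:X\to[-1,1]$, we have $\E_g\Stab(\Delta_gF)\le\Stab(F)^{1/2}\max_\ell\|F\|_\ell$.
\end{lemma}
\begin{proof}
Since $\E_g\widehat{\Delta_gF}(\zeta)^2=\sum_\alpha\widehat F(\alpha)^2\widehat F(\alpha+\zeta)^2$, the left side equals
\[\sum_\alpha\widehat F(\alpha)^2\sum_\beta\widehat F(\beta)^2\rho^{-\wt(\alpha+\beta)}.\]
Fix $\alpha$, and choose $\ell$ with $\ell_t\in\alpha_t$ whenever $\alpha_t\ne\emptyset$. A nonempty block $\beta_t$ either differs from $\alpha_t$ or contains $\ell_t$. So $\wt(\beta)\le\wt(\alpha+\beta)+\deg_\ell(\beta)$, which gives
\[\rho^{-\wt(\alpha+\beta)}\le\rho^{-\wt(\alpha+\beta)/2}\le\rho^{-\wt(\beta)/2}\rho^{\deg_\ell(\beta)/2}.\]
By Cauchy--Schwarz, the inner sum is at most $\Stab(F)^{1/2}\|F\|_\ell$. Finally, $\sum_\alpha\widehat F(\alpha)^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $u_i=\E_{b,g_1,\dots,g_i}\Stab(\Delta_{g_1}\cdots\Delta_{g_i}G_b)$. Every character of $G_b$ has $T$ nonempty blocks, so $u_0\le\rho^{-T}=2^{-m^4}$. Lemmas~\ref{lem:deg} and~\ref{lem:lower}, with Cauchy--Schwarz, give $u_{i+1}\le(3u_i)^{1/2}$. By induction, $u_i\le3u_0^{1/2^i}$. Since $\Stab(F)\ge(\E F)^2$,
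\[\E_b\|G_b\|_{U^r}^m\le u_{r-1}\le3\cdot2^{-2m^3}.\]
By~\eqref{eq:bias}, the bias is at most $2\cdot2^{-m^2}\le\varepsilon$, however the other rounds were fixed.
\end{proof}

\subsubsection{Part III: Tags Do Not Help}

Suppose a random function $\xi:Z\to[-1,1]$ has independent values of mean zero. Then $\E\prod_\omega\xi(z_\omega)=0$ unless $z_0=z_\omega$ for some $\omega\ne0$. This happens for at most an $m/|Z|$ fraction of the cubes, so by Jensen's inequality
\begin{equation}\label{eq:rand}
\E\|\xi\|_{U^r}\le\kappa.
\end{equation}
For $W\subseteq\Omega$, let $K_W(v)=|V|^m\sum_\sigma P(v,\sigma)(-1)^{\sigma_W}$. Note that $\sum_v|K_W(v)|\le|V|^m$. Define
\[M^W=\max_{H_\omega:Z\to[-1,1]}\ \E_zK_W(\lambda(z))\prod_\omega H_\omega(z_\omega)\ \ge0.\]

\begin{lemma}\label{lem:tags}
We have $\E_\lambda M^W\le2\varepsilon$ for $W\ne\emptyset$. Also $\E_\lambda|\Gamma-1|\le\varepsilon$, whether or not $\cL$ is satisfiable.
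\end{lemma}
\begin{proof}
For $J\subseteq\Omega$, consider the following hybrid. Draw a uniform cube $z$. Let $v_\omega=\lambda_\omega(z_\omega)$ for $\omega\in J$, and let the other $v_\omega$ be independent and uniform in $V$. Put
\[M_J=\max_{H_\omega:Z\times V\to[-1,1]}\ \E K_W(v)\prod_\omega H_\omega(z_\omega,v_\omega).\]
Then $M_\Omega=M^W$. Applying Lemma~\ref{lem:bias} for each fixed $z$ gives $M_\emptyset\le\varepsilon$. It suffices to show that adding one position $j$ to $J$ raises the expectation by at most $\varepsilon/m$.

Fix $\lambda_\omega$ for $\omega\in J$. For $H=(H_\omega)_{\omega\ne j}$, let $R_H(y,u)$ be the mean of $K_W(v)\prod_{\omega\ne j}H_\omega(z_\omega,v_\omega)$ in hybrid $J$, given $z_j=y$ and $v_j=u$. Optimizing over $H_j$ gives
\[M_J=\max_H\E_{y,u}|R_H(y,u)|,\qquad M_{J\cup\{j\}}=\max_H\E_y|R_H(y,\lambda_j(y))|.\]
We apply Lemma~\ref{lem:sym}. To bound its last term, split according to the value of $v\in V^\Omega$:
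\[\E_y\xi(y)R_H(y,\lambda_j(y))=\sum_vK_W(v)\E_z\xi(z_j)\one[\lambda_j(z_j)=v_j]\prod_{\omega\ne j}H'_{\omega,v}(z_\omega).\]
Here $H'_{\omega,v}(y)$ is $H_\omega(y,v_\omega)\one[\lambda_\omega(y)=v_\omega]$ for $\omega\in J$, and $H_\omega(y,v_\omega)/|V|$ otherwise. These functions are bounded by $1$. By Lemma~\ref{lem:gcs}, the sum is at most
\[\sum_v|K_W(v)|\cdot\big\|\xi\cdot\one[\lambda_j=v_j]\big\|_{U^r}\]
for every $H$. By~\eqref{eq:rand} and~\eqref{eq:kappa}, this has expectation at most $|V|^m\kappa\le\varepsilon/(2m)$, as needed.

For the second claim, write $\Gamma=\sum_vK_\emptyset(v)\E_z\prod_\omega\one[\lambda_\omega(z_\omega)=v_\omega]$. Replacing all the indicators by $1/|V|$ gives $1$. Replace them one at a time. By Lemma~\ref{lem:gcs} and~\eqref{eq:rand}, applied to $\one[\lambda_\omega=v_\omega]-1/|V|$, the total expected change is at most $m|V|^m\kappa\le\varepsilon$.
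\end{proof}

\subsubsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
By Lemma~\ref{lem:tags}, $\Gamma>0$ with probability at least $1-\varepsilon$, so only soundness remains. The same lemma and Markov's inequality show that, with probability at least $1-2^{2-m}\ge0.99$,
\[|\Gamma-1|+\sum_{W\ne\emptyset}M^W\le1/2.\]
Assume this holds. Fix a hypothesis $h$ and a pattern $\tau\in\F^\Omega$. By Fourier expansion, the weight of the tasks with $h(\omega,z_\omega)+\sigma_\omega=\tau_\omega$ for all $\omega$ is
\[2^{-m}\sum_{W\subseteq\Omega}\E_zK_W(\lambda(z))\prod_{\omega\in W}(-1)^{h(\omega,z_\omega)+\tau_\omega}\le2^{-m}\Big(\Gamma+\sum_{W\ne\emptyset}M^W\Big)\le2^{1-m}\Gamma.\qedhere\]
\end{proof}

\section{Hardness of Private Learning}\label{sec:learn}

Apply Theorem~\ref{thm:red} with $m$ the largest power of two not exceeding $\log N$. The reduction takes time $2^{\polylog N}$, and $m\le\log n\le m^{O(1)}$. Hence $r\le\log\log n$. For a small enough constant $\gamma$ and all large $N$, also $\log^\gamma n\le m/16-2$. The remark after Theorem~\ref{thm:red} now proves Theorem~\ref{thm:dim}.

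\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
Suppose such a learner exists, and let $s=\lfloor\log^\gamma n\rfloor$. Run it $\lceil20e^s\rceil$ times on $\cC$ and a fixed list of $s$ examples, stopping any run that exceeds its time bound. Compute $\val_\mu(h)$ for each output $h$, and accept if some value exceeds $e^{-m/16}$.

Assume the reduction succeeded. If the formula is satisfiable, the learner's guarantee applies to $\cC$, and by Lemma~\ref{lem:prior} we accept with probability at least $1-e^{-5}$. Otherwise $\mu$ is $(m/16)$-hard and we reject, whatever the learner does. The total time is $2^{\polylog N}$.
\end{proof}

By Lemma~\ref{lem:prior}, this proof also covers $(1,\delta)$-private learners with $\delta\le e^{-2\log^\gamma n}$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
Let $t=\lceil(\log|\cU|)/m\rceil$, and take $t$ disjoint copies of $\cU$. A \emph{product task} draws an independent task from $\mu$ on each copy. Its concept is the union of the $t$ concepts, and its distribution is uniform on the $mt$ points. Put $p_0=e^{-mt/16}$ and sample $L=\lceil10t|\cU|/p_0\rceil$ product tasks. Let $\cC'$ consist of their concepts, and let $\mu'$ be uniform on these tasks. The new matrix has $n'$ entries, where $\log n'=\Theta(mt)\le m^{O(1)}$.

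If the formula is satisfiable, we represent each copy separately. This gives $\SC(\cC')=O(rt)\le\log^{1-\gamma}n'$ for small enough $\gamma$.

Otherwise, a fixed hypothesis has each error pattern on a product task with probability at most $2^{t-mt}$. So it solves the task with probability at most $2^te^{-mt/8}\le p_0$. By the Chernoff bound, it solves more than $2p_0L$ of the sampled tasks with probability at most $e^{-p_0L/3}\le e^{-3t|\cU|}$. There are $2^{t|\cU|}$ hypotheses, so with high probability $\mu'$ is $(mt/16-1)$-hard.

For small enough $\gamma$ we have $\gamma\log n'\le mt/16-3$. We then test the learner on $(\cC',\mu')$ as in part (a).
\end{proof}

\section{Efficient Learning with Approximate Privacy}

We now prove Theorem~\ref{thm:apx}. It applies with $D=O(r)$ to the classes that Theorem~\ref{thm:red} produces from satisfiable formulas. Indeed, Fact~\ref{fact:rep} bounds their Littlestone's Dimension, and concepts of size at most $2^r$ force the dual VC Dimension to be at most $r+1$.

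We may assume $2\le D\le\log|\cC|$, since for larger $D$ the exponential mechanism suffices. We use two standard tools.
\begin{itemize}
\item \emph{Uniform convergence}~\cite{Tal94}. For a set system of VC Dimension at most $D$, a sample of size $O((D+\log(1/\beta))/\tau^2)$ estimates the measures of all sets within $\tau$, with probability $1-\beta$.
\item \emph{The choosing mechanism}~\cite{BNS16,BNSV15}. It receives $B=O(\log(L/\delta))$ lists of at most $L$ items each, runs in polynomial time, and is $(1,\delta)$-private with respect to replacing one list. If some item lies in every list, then with probability $0.99$ it outputs an item from one of the lists.
\end{itemize}
Our goal is to turn independent batches of examples into short lists of accurate hypotheses that share a member.

\subsection{Limits of a Concept Class}

Let $\zeta=1/(20(D+1))$. A hypothesis $f$ is a \emph{limit} of a set $A$ of hypotheses if some distribution on $A\setminus\{f\}$ satisfies $\Pr_g[g(x)\ne f(x)]\le\zeta$ for every $x\in\cU$. Let $A^{(0)}=A$, and let $A^{(i+1)}$ be the set of limits of $A^{(i)}$. This is a finite analogue of the Cantor--Bendixson derivative, and it is monotone in $A$. The \emph{rank} of a nonempty $A$ is the largest $i$ with $A^{(i)}\ne\emptyset$, and that set $A^{(i)}$ is its \emph{core}.

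\begin{lemma}\label{lem:core}
Let $\emptyset\ne A\subseteq\cC$.
\begin{enumerate}
\item[(a)] For every $f\in A^{(i)}$, some distribution on $A$ disagrees with $f$ at each point with probability at most $i\zeta$.
\item[(b)] The rank of $A$ is at most $D$.
\item[(c)] The core of $A$ has at most $(2/\zeta)^D$ members.
\item[(d)] The core can be computed in time $\poly(n)\cdot|A|^{O(D)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by composing the distributions. For (b) and (c), note that by a union bound:
\begin{itemize}
\item[$(*)$] for every $f\in A^{(i+1)}$ and every set of at most $D+1$ points, some member of $A^{(i)}\setminus\{f\}$ agrees with $f$ on that set.
\end{itemize}

(b) We claim that if $f\in A^{(i)}$ and $|S|\le D+1-i$, then the concepts in $A$ that agree with $f$ on $S$ have a mistake tree of depth $i$. For $i=0$ this is clear. For $i\ge1$, use $(*)$ to find $g\in A^{(i-1)}$ that agrees with $f$ on $S$ and differs from it at some $x$. Use $(*)$ again to find $g'\in A^{(i-1)}$ that agrees with $f$ on $S\cup\{x\}$. Apply the claim to $g$ and to $g'$ with the set $S\cup\{x\}$, and join the two trees at the root $x$. Taking $i=D+1$ and $S=\emptyset$ shows that $A^{(D+1)}=\emptyset$.

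(c) By $(*)$, a mistake tree of depth $D+1$ for $A^{(i+1)}$ is also one for $A^{(i)}$. So the core has Littlestone's Dimension at most $D$. Start from the core. While some point splits the current set into two parts of relative size at least $\zeta/2$, pass to a part whose dimension is smaller than that of the current set. This stops within $D$ steps. If the core had more than $(2/\zeta)^D$ members, the final set $G$ would have at least two. Its pointwise majority $f$ would then be a limit of the core, as witnessed by the uniform distribution on $G\setminus\{f\}$. This contradicts the definition of the core.

(d) By (a), each $f\in A^{(i)}$ disagrees at each point with at most a $1/20$ fraction of some distribution on $A$. By uniform convergence for the dual class, $f$ is the majority of $O(D)$ members of $A$. Enumerate these $|A|^{O(D)}$ majorities. Given $A^{(i)}$, a linear program decides whether each of them is in $A^{(i+1)}$.
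\end{proof}

\subsection{The Learner}

Part (d) takes polynomial time only when $|A|\le O(n^{O(1/D)})$. We arrange this by subsampling the concepts.

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Let $\Lambda=\lceil|\cC|^{1/D}\rceil$, $J=D(D+1)$ and $\tau=1/(10J)$. Before looking at the data, for each $0\le i\le D$ form $\cC_i$ by keeping each concept independently with probability $\Lambda^{-i}$.

Split the examples into $B$ batches. For each batch and all $i\le D$ and $0\le j<J$, let $\widehat A_{i,j}$ be the set of concepts in $\cC_i$ whose error on the batch is at most $(j+\frac12)\tau$. If $1\le|\widehat A_{i,j}|\le100\Lambda^2$, add its core to the list of that batch. Finally, run the choosing mechanism.

Each list has at most $L=(D+1)J(2/\zeta)^D$ items, so $B=O(D\log D+\log(1/\delta))$. One example affects one list, so the learner is $(1,\delta)$-private. Each core takes time $\poly(n)(100\Lambda^2)^{O(D)}=\poly(n)$.

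For accuracy, fix a task, and let $A_j$ be the set of concepts of true error at most $j\tau$. Use batches of size $O((D+\log B)/\tau^2)$. With probability $0.99$, every batch estimates every error within $\tau/2$, and so
\begin{equation}\label{eq:sandwich}
A_j\cap\cC_i\subseteq\widehat A_{i,j}\subseteq A_{j+1}\cap\cC_i.
\end{equation}
By Lemma~\ref{lem:core}(a), every listed hypothesis then has error at most $J\tau+D\zeta\le1/4$. It remains to find a member common to all lists.

Since $|A_0|\ge1$ and $|A_J|\le\Lambda^D$, there is $j_0\le J-(D+1)$ with $|A_{j_0+D+1}|\le\Lambda|A_{j_0}|$. Let $i$ be the largest index with $\Lambda^{-i}|A_{j_0}|\ge5$, or $i=0$ if there is none. Then $A_{j_0}\cap\cC_i$ is nonempty with probability at least $1-e^{-5}$. Also $\E|A_{j_0+D+1}\cap\cC_i|\le5\Lambda^2$, so this set has at most $100\Lambda^2$ members with probability at least $0.95$.

Assume these events hold. The $D+2$ sets $A_j\cap\cC_i$ with $j_0\le j\le j_0+D+1$ have nondecreasing ranks in $\{0,\dots,D\}$. So two consecutive ones, say $j$ and $j+1$, have the same rank. By~\eqref{eq:sandwich} and monotonicity, $\widehat A_{i,j}$ has this rank in every batch, and its core contains the core of $A_j\cap\cC_i$. The latter is nonempty and does not depend on the batch. The total failure probability is below $1/4$.
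\end{proof}

\section{Conclusion and Open Questions}

Under pure privacy, efficiency can cost exponentially many more examples even when the whole class is written down. Our exponent $\gamma$ is small, and parts (a) and (b) of Theorem~\ref{thm:learn} use different classes. Can efficient learners be forced to use $\Omega(\log n)$ examples on classes where $O(\log\log n)$ suffice? We also do not know whether the dual VC Dimension, which can be exponential in $\LS(\cC)$, is needed in Theorem~\ref{thm:apx}. Finally, the only randomness in Theorem~\ref{thm:red} is the choice of the maps $\lambda_\omega$, and an explicit choice would make that reduction deterministic.

\appendix
\section{Polynomial Time Algorithm with Exponential Overhead}\label{app}

The following combines the margin bound of~\cite{LS09} with the representations of~\cite{BNS19,FX15}. We include a direct proof.

\begin{theorem}
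There is a polynomial time private algorithm that learns every explicit class $\cC$ from $O(e^{\SC(\cC)})$ examples.
\end{theorem}
\begin{proof}
Write labels as $\pm1$, and let $k=\SC(\cC)$. Let $\mathcal P$ be the output distribution of an optimal private learner on a fixed input. View $v_x=(h(x))_h$ as a unit vector in $L^2(\mathcal P)$. By Lemma~\ref{lem:prior}, every task satisfies
\[\Big\|\E_{x\sim\cD}C(x)v_x\Big\|^2=\E_{h\sim\mathcal P}\Big(\E_{x\sim\cD}C(x)h(x)\Big)^2\ge e^{-k}/8.\]
Normalizing the shortest vector in the convex hull of $\{C(x)v_x\}_x$ gives a unit vector $w_C$ with $C(x)\langle w_C,v_x\rangle\ge(e^{-k}/8)^{1/2}$ for all $x$. Hence a semidefinite program finds, in polynomial time, unit vectors $w_C,v_x$ with margin $\vartheta=\Omega(e^{-k/2})$.

Draw $p=\Theta(\vartheta^{-2})$ Gaussian vectors $g_i$. Consider the hypotheses $x\mapsto\operatorname{sign}\sum_i\chi_i\operatorname{sign}\langle g_i,v_x\rangle$ for $\chi\in\{\pm1\}^p$. When $\chi_i=\operatorname{sign}\langle g_i,w_C\rangle$, the summands independently equal $C(x)$ with probability at least $1/2+\vartheta/\pi$. By Hoeffding's inequality, these hypotheses form a $p$-bit representation. Run the exponential mechanism on them if $2^p\le|\cC|$, and on $\cC$ otherwise. Either way this takes polynomial time and $O(p)=O(e^k)$ examples.
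\end{proof}
\end{document}
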